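\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\rmQ}{\mathrm{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Second-Moment Proof of the Generalization Error Formula\\
for Iterative Semi-Supervised Learning}
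\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Yan and Tan determined the generalization error (gen-error) of iterative
pseudo-labelling in the binary Gaussian mixture model by evaluating a
decomposition into cross-entropy divergences. We prove their theorem, in every
dimension, at every noise level and for every iteration, in about one page and
without information measures. Expanding a square shows that the gen-error of the
iterate $\bth_t$ is exactly $\E\ip{\bth_t}{\bth_t-\bmu}/\sigma^2$, whatever rule
produces the pseudo-labels. It then suffices to find the mean-square limit of
$\bth_t$, which takes a scalar Gaussian integral and one induction.
\end{abstract}

\section{Introduction}
When labels are scarce, a learner can manufacture its own. In the form of
semi-supervised learning (SSL) known as pseudo-labelling \citep{lee2013}, a model
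fitted to a few labelled examples labels a batch of unlabelled ones and is
refitted to the result, and the cycle is repeated. The training loss is then
computed on labels that the learner chose, so it may be a poor guide to the test
loss. The expected difference between the two losses is the
\emph{generalization error (gen-error)}.

The main theorem of \citet[Section~4.3]{he2022} gives the gen-error at each
iteration for the binary Gaussian mixture model (bGMM), up to a term that
vanishes as the batch size grows. Its proof works with the joint distribution of
a training example, its pseudo-label and the learned parameter. The purpose of
this paper is to show that two moments of the parameter are all that is needed.

\subsection{Related Works}
Three lines of work bear on the argument.

\paragraph{Gen-error of pseudo-labelling:}
\citet{he2022} expressed the gen-error under any negative log-likelihood (NLL)
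loss through differences of cross-entropies, and evaluated these for the bGMM (see
their Appendices~B and~C). Theorem~\ref{thm:main} below is their result, and we
know of no other proof of it. \citet{he2023} treated the semi-supervised Gibbs
algorithm, and noted that their formula for mean estimation can also be derived
directly from the definition of the gen-error. That formula concerns one round of
pseudo-labelling, with the training loss measured on the labelled data only.

\paragraph{Covariance penalties:}
\citet{efron1986,efron2004} showed that, for squared error and many other losses,
the optimism of the training error is a covariance between the data and the fit.
Lemma~\ref{lem:gen} rests on the same classical cancellation. Here it is applied
to training labels that do not follow the test distribution.

\paragraph{Iterations for Gaussian mixtures:}
\citet{chaudhuri2009} found an exact recursion for the angle between the true
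mean and the iterate of a symmetrized $2$-means algorithm in the large-sample
limit. \citet{oymak2020} obtained such a recursion for self-training, with
finite-sample bounds. The Gaussian integral in \eqref{eq:M} underlies both
results and appears in \citet{he2022}; it is not new. Comparing iterates computed
on fresh batches with a population update is also a standard device, used by
\citet{balakrishnan2017} for the EM algorithm. They assume that the update is a
contraction, whereas continuity is enough for us.

\subsection{Contributions}
What is new here is the short route to the theorem.
\begin{enumerate}
\item In Section~\ref{sec:general}, we write the gen-error of every round,
including the supervised one, as the same quadratic moment of the iterate
(Lemma~\ref{lem:gen}). This replaces both the cross-entropy decomposition and the
evaluation of its terms.
\item In Section~\ref{sec:main}, we recover the theorem of \citet{he2022} in full
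(Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{app:gen}
and~\ref{app:main}. The only limit theorems it uses are the continuous mapping
and bounded convergence theorems.
\item As a supplement, on which the main proof does not depend, we give a
pathwise version and show that the remainder is of the order of the inverse batch
size (Proposition~\ref{prop:extra}).
\end{enumerate}

\section{Problem Setup}
Let $Z=(\bX,Y)\in\R^d\times\{-1,+1\}$ have distribution $P_Z$, with
$\E\|\bX\|^2<\infty$ in the Euclidean norm, and put $\bmu:=\E[Y\bX]$. Fix
$\sigma>0$. The loss of a parameter $\bth\in\R^d$ is the Gaussian NLL
\begin{equation}\label{eq:loss}
l(\bth,(\bx,y)):=c+\frac{\|\bx-y\bth\|^2}{2\sigma^2},
\qquad c:=\log\big(2(2\pi\sigma^2)^{d/2}\big).
\end{equation}
We write $L_{P_Z}(\bth):=\E_Z[l(\bth,Z)]$ for the population risk and $L_S(\bth)$
for the average loss over a dataset $S$.

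The labelled dataset $S_0=\{(\bX_i,Y_i)\}_{i=1}^n$ consists of $n$ independent
copies of $Z$. The unlabelled examples $\bX_1',\bX_2',\ldots$ are independent
copies of $\bX$, independent of $S_0$. There are $\tau$ rounds of
pseudo-labelling, and round $t$ uses the batch
$\calI_t:=\{(t-1)m+1,\ldots,tm\}$. We set $\sgn(0):=1$.
\begin{itemize}
\item \textbf{Initial round.} Minimizing $L_{S_0}$ gives
$\bth_0=\frac1n\sum_{i=1}^nY_i\bX_i$.
\item \textbf{Round $t\in\{1,\ldots,\tau\}$.} Assign the pseudo-labels
$\hat Y_i'=\sgn\ip{\bth_{t-1}}{\bX_i'}$ and form
$S_t=\{(\bX_i',\hat Y_i')\}_{i\in\calI_t}$. Minimizing $L_{S_t}$ gives
$\bth_t=\frac1m\sum_{i\in\calI_t}\hat Y_i'\bX_i'$.
\end{itemize}
The gen-error of round $t\ge0$ is
\[
\gen_t:=\E\big[L_{P_Z}(\bth_t)-L_{S_t}(\bth_t)\big].
\]
These are the algorithm and the gen-error of \citet[Section~4.1]{he2022}. All
limits below are taken as $m\to\infty$ with the other parameters fixed.

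\section{General Results}\label{sec:general}
A label enters the loss \eqref{eq:loss} only through the linear term
$\ip{\bth}{y\bx}$, and the average of $y\bx$ over $S_t$ is $\bth_t$ itself. This
leads to the following identity.

\begin{lemma}[Gen-error as a quadratic moment]\label{lem:gen}
For every $t\in\{0,\ldots,\tau\}$,
\begin{equation}\label{eq:gen}
\gen_t=\frac{1}{\sigma^2}\,\E\ip{\bth_t}{\bth_t-\bmu}.
\end{equation}
\end{lemma}

Appendix~\ref{app:gen} contains the proof, which uses neither Gaussianity nor the
rule that assigns the pseudo-labels. By \eqref{eq:gen}, the limit of $\gen_t$ can
be read off from the $L^2$ limit of $\bth_t$.

\section{Main Results on bGMM}\label{sec:main}
From now on $\bmu$ is a unit vector, $Y$ is uniform on $\{-1,+1\}$, and
$\bX\mid Y\sim\calN(Y\bmu,\sigma^2\bI_d)$. In particular,
\[
Y\bX\sim\calN(\bmu,\sigma^2\bI_d),\qquad
\bth_0\sim\calN\Big(\bmu,\frac{\sigma^2}{n}\bI_d\Big),\qquad
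\E\|\bX\|^2=1+d\sigma^2 .
\]
The convention for $\sgn(0)$ is immaterial. Indeed,
$\ip{\bth_{t-1}}{\bth_t}=\frac1m\sum_{i\in\calI_t}|\ip{\bth_{t-1}}{\bX_i'}|$, so
by induction there is almost surely no zero iterate and no tie.

\subsection{Definitions}
For $\bth\neq\bzero$, let $\rho(\bth):=\ip{\bth}{\bmu}/\|\bth\|$ be its
correlation with $\bmu$, and let $\alpha:=\rho(\bth_0)$. Denote the standard
normal density by $\varphi$ and its upper tail by $\rmQ$. Following
\citet{he2022}, define for $x\in[-1,1]$
\begin{gather*}
J_\sigma(x):=1-2\rmQ(x/\sigma)+2\sigma x\,\varphi(x/\sigma),\qquad
K_\sigma(x):=2\sigma\sqrt{1-x^2}\,\varphi(x/\sigma),\\
F_\sigma(x):=\frac{J_\sigma(x)}{\sqrt{J_\sigma^2(x)+K_\sigma^2(x)}} .
\end{gather*}
Let $F_\sigma^{(t)}$ be the $t$-fold composition of $F_\sigma$, with
$F_\sigma^{(0)}$ the identity. Lastly, the \emph{population update} and the
\emph{population iterates} are
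\[
M(\bth):=\E_{\bX}\big[\sgn(\ip{\bth}{\bX})\,\bX\big],\qquad
\bv_0:=\bth_0,\qquad \bv_t:=M(\bv_{t-1}).
\]
Each $\bv_t$ is a function of $\bth_0$ alone and does not depend on $m$.

\subsection{Main Theorem}

\begin{theorem}[Gen-error under the bGMM; \citealp{he2022}]\label{thm:main}
Let $\sigma>0$ and $d,n\ge1$. Then $\gen_0=d/n$, and for each
$t\in\{1,\ldots,\tau\}$, as $m\to\infty$,
\begin{equation}\label{eq:main}
\gen_t=\E\Bigg[
\frac{(m-1)\big(J_\sigma^2(F_\sigma^{(t-1)}(\alpha))
+K_\sigma^2(F_\sigma^{(t-1)}(\alpha))\big)}{m\sigma^2}
-\frac{J_\sigma(F_\sigma^{(t-1)}(\alpha))}{\sigma^2}\Bigg]+o(1).
\end{equation}
\end{theorem}

Appendix~\ref{app:main} proves this by computing $M$, showing that
$\bth_t\to\bv_t$ in $L^2$, and substituting into \eqref{eq:gen}. We add three
comments.

First, let us compare the two proofs. The original one splits $\gen_t$ into
cross-entropy divergences for individual examples. It determines the law of the
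pseudo-labels and then evaluates three kinds of integral against conditional
distributions, one for $t=0$ and two for $t\ge1$. It treats $t=0,1,2$ in turn
before iterating, in coordinates on the plane spanned by $\bmu$ and $\bth_0$.
Here Lemma~\ref{lem:gen} makes the splitting, the law of the pseudo-labels and
those three integrals unnecessary, and one inequality covers all $t\ge1$. No
plane has to be fixed, which is convenient because for $d\ge3$ and finite $m$ the
iterates leave that plane. Of the original calculations, we retain the one-step
mean \eqref{eq:M}.

Second, the same cancellation gives the regularization theorem of
\citet[Section~5]{he2022}. A penalty $\frac\lambda2\|\bth\|^2$ with $\lambda>0$
divides each minimizer by $1+\sigma^2\lambda$ and so changes no pseudo-label.
Taking $\bth=\bth_t/(1+\sigma^2\lambda)$ in \eqref{eq:gap} below shows that the
gen-error becomes $\gen_t/(1+\sigma^2\lambda)$.

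Third, our statement differs from the original in two points of wording.
\citet{he2022} write $\bth_0=\bmu+\frac{\sigma}{\sqrt n}(\xi_0\bmu+\bmu^\perp)$
and average over $(\xi_0,\bmu^\perp)$, which is the same as averaging over
$\bth_0$. They also assert \eqref{eq:main} almost surely. Since $\gen_t$ and the
expectation in \eqref{eq:main} are deterministic, that qualifier can be dropped.
A statement about individual sample paths holds as well, and the remainder can be
quantified.

\begin{proposition}[Sample paths and rate]\label{prop:extra}
Fix $t\in\{1,\ldots,\tau\}$.
\begin{enumerate}
\item[(i)] Almost surely, $\bth_t\to\bv_t$ and
$L_{P_Z}(\bth_t)-L_{S_t}(\bth_t)\to
\sigma^{-2}(J_\sigma^2+K_\sigma^2-J_\sigma)(F_\sigma^{(t-1)}(\alpha))$.
\item[(ii)] The $o(1)$ term in \eqref{eq:main} is $O(1/m)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:extra} establishes both parts.

\section{Concluding Remarks and Future Work}
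Under the Gaussian NLL, the gen-error of pseudo-labelling is a quadratic moment
of the iterate. The formula of \citet{he2022} is this moment evaluated at the
population iterate, and $J_\sigma$ and $K_\sigma$ are the components of that
iterate along and orthogonal to $\bmu$. The shortcut relies on the quadratic form
of the loss, so it does not replace their information-theoretic results for other
losses.

Lemma~\ref{lem:gen} remains valid when $d$ or $t$ grows with $m$, and when one
batch is reused in every round. The convergence argument does not cover these
regimes, and finding the two moments of $\bth_t$ there would be a natural next
step.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
Since $y^2=1$, we have
$\|\bx-y\bth\|^2=\|\bx\|^2+\|\bth\|^2-2\ip{\bth}{y\bx}$. The mean of $y\bx$ is
$\bmu$ under $P_Z$ and $\bth_t$ over $S_t$. Hence, for all $\bth\in\R^d$,
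\begin{equation}\label{eq:gap}
L_{P_Z}(\bth)-L_{S_t}(\bth)
=\frac{\ip{\bth}{\bth_t-\bmu}}{\sigma^2}
+\frac{1}{2\sigma^2}\bigg(\E\|\bX\|^2-\frac1{|S_t|}\sum_{(\bx,y)\in S_t}\|\bx\|^2\bigg).
\end{equation}
The last term has mean zero, because every feature vector in $S_t$ is distributed
as $\bX$. Put $\bth=\bth_t$ and take expectations. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
As $\bth_0\sim\calN(\bmu,\frac{\sigma^2}{n}\bI_d)$, Lemma~\ref{lem:gen} gives
$\gen_0=\sigma^{-2}\,\E\|\bth_0-\bmu\|^2=d/n$. The case $t\ge1$ takes three
steps.

\begin{itemize}
\item \textbf{Step 1: Compute $M$.}
Fix $\bth\ne\bzero$, and put $\bu=\bth/\|\bth\|$ and
$x=\ip{\bu}{\bmu}=\rho(\bth)$. Almost surely, $\sgn(\ip{\bu}{\bX})\bX$ is
unchanged when $\bX$ is replaced by $Y\bX$. Write
$Y\bX=\bmu+\sigma g\bu+\sigma\bg^\perp$, where $g\sim\calN(0,1)$ and $\bg^\perp$
is centred, orthogonal to $\bu$ and independent of $g$. Then
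$\ip{\bu}{Y\bX}=x+\sigma g$, so $\bg^\perp$ averages out and
\begin{equation}\label{eq:M}
\begin{aligned}
M(\bth)&=\E[\sgn(x+\sigma g)]\,\bmu+\sigma\,\E[g\sgn(x+\sigma g)]\,\bu\\
&=\big(1-2\rmQ(x/\sigma)\big)\bmu+2\sigma\varphi(x/\sigma)\,\bu,
\end{aligned}
\end{equation}
where we used $\int_a^\infty s\varphi(s)\,\mathrm{d}s=\varphi(a)$. Thus $M$ is
continuous on $\R^d\setminus\{\bzero\}$. It does not vanish there, because
$\ip{\bu}{M(\bth)}=\E|x+\sigma g|>0$. The vector $\bu$ has component $x$ along
$\bmu$ and a component of length $\sqrt{1-x^2}$ orthogonal to $\bmu$, so
\eqref{eq:M} yields
\begin{equation}\label{eq:JK}
\ip{M(\bth)}{\bmu}=J_\sigma(x),\qquad
\|M(\bth)\|^2=J_\sigma^2(x)+K_\sigma^2(x),\qquad
\rho(M(\bth))=F_\sigma(x).
\end{equation}
Consequently, almost surely, $\bv_t\neq\bzero$ and
$\rho(\bv_t)=F_\sigma^{(t)}(\alpha)$ for all $t\ge0$.

\item \textbf{Step 2: Show that $\bth_t\to\bv_t$ in $L^2$.}
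We use induction on $t$, starting from $\bth_0=\bv_0$. Given the data of the
earlier rounds, $\bv_t$ is fixed, and $\bth_t$ is an average of $m$ independent
vectors, each with mean $M(\bth_{t-1})$ and mean squared norm $1+d\sigma^2$. The
bias--variance decomposition therefore gives
\begin{equation}\label{eq:bv}
\E\|\bth_t-\bv_t\|^2\le\frac{1+d\sigma^2}{m}
+\E\|M(\bth_{t-1})-M(\bv_{t-1})\|^2 .
\end{equation}
By the induction hypothesis, $\bth_{t-1}\to\bv_{t-1}$ in probability. By Step~1,
$M$ is almost surely continuous at $\bv_{t-1}$, so
$M(\bth_{t-1})\to M(\bv_{t-1})$ in probability. Since $\|M\|\le\E\|\bX\|$
everywhere, the last term of \eqref{eq:bv} tends to zero by bounded convergence.

\item \textbf{Step 3: Substitute.}
Apply Lemma~\ref{lem:gen}, then Step~2, then \eqref{eq:JK} with
$\bth=\bv_{t-1}$:
\[
\sigma^2\gen_t=\E\ip{\bth_t}{\bth_t-\bmu}
\;\longrightarrow\;\E\ip{\bv_t}{\bv_t-\bmu}
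=\E\big[(J_\sigma^2+K_\sigma^2-J_\sigma)(F_\sigma^{(t-1)}(\alpha))\big].
\]
As $J_\sigma^2+K_\sigma^2$ is bounded, multiplying it by $(m-1)/m$ changes the
right-hand side by $O(1/m)$. This is \eqref{eq:main}. \qed
\end{itemize}

\section{Proof of Proposition~\ref{prop:extra}}\label{app:extra}
For $s\ge1$ let $\be_s:=\bth_s-M(\bth_{s-1})$. As in Step~2, given the earlier
rounds, $\be_s$ is an average of $m$ independent centred vectors with a common
law, and $\E\|\be_s\|^2\le(1+d\sigma^2)/m$.

\begin{itemize}
\item \textbf{Part (i).}
Independent copies $\zeta_1,\ldots,\zeta_m$ of a centred real variable satisfy
$\E(\frac1m\sum_i\zeta_i)^4\le3\,\E\zeta_1^4/m^2$. Apply this conditionally to
each coordinate of $\be_s$, whose summands are at most $\|\bX_i'\|+\E\|\bX\|$ in
absolute value, and also to the last term of \eqref{eq:gap}. The fourth moments
are summable in $m$, so all these quantities tend to zero almost surely. By
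induction and the continuity of $M$ at $\bv_{s-1}$, we get
$\bth_s=M(\bth_{s-1})+\be_s\to\bv_s$ almost surely. Now use \eqref{eq:gap} and
\eqref{eq:JK}.

\item \textbf{Part (ii).}
Let $H_0(\bth):=\ip{\bth}{\bth-\bmu}$ and $H_{k+1}:=H_k\circ M$. By Step~1, each
$H_k$ is smooth away from $\bzero$. The set $A:=M(\R^d\setminus\{\bzero\})$ is
the image of the unit sphere, so it is compact and lies at some distance $2r>0$
from $\bzero$. There are therefore constants $C_k$ with
\[
|H_k(\bv+\be)-H_k(\bv)-\ip{\nabla H_k(\bv)}{\be}|\le C_k\|\be\|^2
\qquad(\bv\in A,\ \be\in\R^d).
\]
For $k=0$ this holds with $C_0=1$. For $k\ge1$ it follows from Taylor's theorem
if $\|\be\|\le r$, and otherwise from the boundedness of $H_k$ on $\R^d$ and of
$\nabla H_k$ on $A$. Take $\bv=M(\bth_{s-1})$ and $\be=\be_s$. The linear term
has mean zero, so
\[
|\E H_k(\bth_s)-\E H_{k+1}(\bth_{s-1})|\le C_k(1+d\sigma^2)/m .
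\]
Summing over $s=1,\ldots,t$ with $k=t-s$, and using
$H_t(\bth_0)=H_0(\bv_t)$, gives $\E H_0(\bth_t)=\E H_0(\bv_t)+O(1/m)$. The limit
in Step~3 thus holds with error $O(1/m)$. \qed
\end{itemize}

\begin{thebibliography}{9}

\bibitem[Balakrishnan et~al.(2017)]{balakrishnan2017}
S.~Balakrishnan, M.~J. Wainwright, and B.~Yu.
Statistical guarantees for the EM algorithm: From population to sample-based
analysis. \emph{Annals of Statistics}, 45(1):77--120, 2017. arXiv:1408.2156.

\bibitem[Chaudhuri et~al.(2009)]{chaudhuri2009}
K.~Chaudhuri, S.~Dasgupta, and A.~Vattani.
Learning mixtures of Gaussians using the $k$-means algorithm.
arXiv:0912.0086, 2009.

\bibitem[Efron(1986)]{efron1986}
B.~Efron. How biased is the apparent error rate of a prediction rule?
\emph{Journal of the American Statistical Association}, 81(394):461--470, 1986.

\bibitem[Efron(2004)]{efron2004}
B.~Efron. The estimation of prediction error: Covariance penalties and
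cross-validation.
\emph{Journal of the American Statistical Association}, 99(467):619--632, 2004.

\bibitem[He et~al.(2022)]{he2022}
H.~He, H.~Yan, and V.~Y.~F. Tan.
Information-theoretic characterization of the generalization error for iterative
semi-supervised learning.
\emph{Journal of Machine Learning Research}, 23(287):1--52, 2022.
arXiv:2110.00926.

\bibitem[He et~al.(2023)]{he2023}
H.~He, G.~Aminian, Y.~Bu, M.~Rodrigues, and V.~Y.~F. Tan.
How does pseudo-labeling affect the generalization error of the semi-supervised
Gibbs algorithm? In \emph{AISTATS}, PMLR 206:8494--8520, 2023. arXiv:2210.08188.

\bibitem[Lee(2013)]{lee2013}
D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method
for deep neural networks.
In \emph{ICML Workshop on Challenges in Representation Learning}, 2013.

\bibitem[Oymak and Gulcu(2020)]{oymak2020}
S.~Oymak and T.~C. Gulcu.
Statistical and algorithmic insights for semi-supervised learning with
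self-training. arXiv:2006.11006, 2020.

\end{thebibliography}
\end{document}
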